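\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\title{Stochastic Greedy Optimization without Noise:\\ A Characterization of Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{YB} showed that stochastic versions of Jones' algorithm and the Frank-Wolfe (FW) algorithm can fail with one example per iteration, and obtained convergence from growing batches. Their counterexamples have noisy labels. We ask whether bounded batches suffice for noiseless, strongly convex least squares over a norm ball, when the target is sufficiently close to the center. In dimension at least three, with the usual decreasing step sizes $\eta_k$ and symmetric tie-breaking at zero gradients, the answer for exact stochastic FW is yes if and only if the ball is an ellipsoid. On an ellipsoid, one example per iteration gives expected error $O(\eta_k^2)$. On any other ball, for every $b$, there is a design on which the algorithm with batches of size at most $b$ almost surely ends up a constant distance from the target. This holds for every starting point and every target near the center that is not an atom. The limiting error is $\Omega(1/b)$, which is tight. Jones steps, approximate steps and fixed momentum also fail on these balls, with high probability, when the steps and tolerances are small and the initial error lies in a certain open cone.
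\end{abstract}

\section{Introduction}

Let $W\subset\R^m$ be the convex hull of a set of atoms $S$. We study the problem
\begin{align}
 \min_{w\in W} f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w).
\end{align}
Greedy algorithms solve it by updates $w_{k+1}=(1-\eta_k)w_k+\eta_kd_k$ with $d_k\in S$. The algorithm of \citet{Jones} selects the atom by the value of $f$ after the update, and the FW algorithm \citep{FW} selects it by the linearization of $f$ at $w_k$. Their stochastic versions use a random batch of the $f_i$ in place of $f$.

\citet{YB} proved that both stochastic algorithms converge on smooth convex problems when the batches grow, and gave least squares problems on which they fail with batches of size one. In those problems no parameter fits all the labels. It is tempting to blame this noise. When all the labels can be fitted, stochastic gradient descent solves strongly convex least squares at a linear rate with one example per iteration \citep{MBB}.

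We therefore consider a very favorable case. The set $W$ is a norm ball, the loss is a strongly convex sum of squares, and the labels are generated without noise by a target $w^*$. We even allow $w^*$ to be as close to the center as we please, which is the same as fixing the target and enlarging the ball. Can the convergence results be extended to bounded batches here?

For exact stochastic FW with standard decreasing step sizes, we answer this for every norm ball of dimension $m\ge3$. If $W$ is an ellipsoid and ties at zero gradients are broken symmetrically, a single example per iteration suffices, and the step sizes $2/(k+2)$ give expected error $O(1/k^2)$ (Theorem~\ref{thm:good}). If $W$ is not an ellipsoid, then for each bound $b$ on the batch size there is a design on which the iterates are almost surely driven away from the target (Theorem~\ref{thm:bad}). This holds from any starting point, for any target near the center that is not an atom. It applies to every $\ell_p$ ball with $p\ne2$, to the nuclear and spectral norm balls, and to balls arbitrarily close to the Euclidean one. The limiting error is of order $1/b$, the largest possible (Proposition~\ref{prop:upper}). The restriction on the dimension is needed, since smooth strictly convex planar balls behave like ellipsoids.

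We then show that Jones steps, approximate steps and any fixed amount of momentum do not remove the obstruction (Theorem~\ref{thm:robust}). This result is local. It holds with high probability, for small steps and tolerances, from an open cone of initial errors.

The closest earlier counterexamples concern sign-based methods, which correspond to the cube with the factor $1-\eta_k$ omitted. Sign-sign and signed-regressor adaptive filters can be unstable for some inputs \citep{DJ,Sethares}, and \citet{Karimireddy} gave least squares problems on which the iterates of signSGD are confined to a line. These constructions use the particular form of the sign map. We show that the instability is present for every non-Euclidean norm in dimension at least three, by connecting it to a classical characterization of inner product spaces \citep{Kakutani,James}. Our use of rare large gradients to defeat averaging is in the spirit of \citet{RKK}. The probabilistic arguments follow the drift method of \citet{Hajek} and the escape arguments of \citet{Pemantle}.

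On the positive side, stochastic FW converges with growing batches \citep{HL}, or with a momentum parameter that tends to one \citep{MHK}. Interpolation allows the batches to grow more slowly \citep{XBG}. With fixed momentum, stochastic FW over cubes and spectral norm balls is now used to train neural networks. See \citet{Pethick} and \citet{Islamov} for upper bounds in that setting.

\section{Stochastic Greedy Optimization on Noiseless Problems}

We use the two algorithms of \citet{YB}, with step sizes fixed in advance. At iteration $k$, both draw $b_k$ indices independently and uniformly from $[n]$ and form the average $\tilde f_k$ of the corresponding losses. Approximate stochastic FW (ASFW) and approximate stochastic Jones (ASJ) then choose $d_k\in S$ with
\begin{align*}
 \nabla\tilde f_k(w_k)^\top d_k&\le\min_{d\in S}\nabla\tilde f_k(w_k)^\top d+\epsilon_k, &&\text{(ASFW)}\\
 \tilde f_k((1-\eta_k)w_k+\eta_kd_k)&\le\min_{d\in S}\tilde f_k((1-\eta_k)w_k+\eta_kd)+\eta_k\epsilon_k, &&\text{(ASJ)}
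\end{align*}
and set $w_{k+1}=(1-\eta_k)w_k+\eta_kd_k$. An algorithm is \emph{exact} if all $\epsilon_k=0$. We write $\F_k$ for the history before batch $k$ is drawn. The size $b_k$ may depend on $\F_k$.

Ties may be broken in any way that does not use future batches. When the batch gradient is zero, all atoms tie in ASFW. We call the tie-breaking \emph{symmetric} if $d_k$ has conditional mean zero in that case, as happens when the atom is given a random sign. Our lower bounds hold with or without this convention.

\subsection{Assumptions}

The set $S$ is compact, $S=-S$, and $W$ has nonempty interior. Thus $W$ is the unit ball of a norm $\norm{\cdot}$, with dual norm $\norm{x}_*=\max_{d\in W}x^\top d$. The Euclidean norm is written $|\cdot|$.

A \emph{design} is a list $x_1,\dots,x_n$ that spans $\R^m$ and has $\norm{x_i}_*\le1$. A design and a \emph{target} $w^*\in W$ define the losses
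\begin{align}
 f_i(w)=\tfrac12\big(x_i^\top w-x_i^\top w^*\big)^2 .
\end{align}
Then $f$ is strongly convex and $f(w^*)=0$, so $f(w_k)$ is the error. We put $z_k=w_k-w^*$.

Throughout, the step sizes satisfy
\begin{align}\label{eq:steps}
 0<\eta_k\le1,\qquad 0\le\frac1{\eta_{k+1}}-\frac1{\eta_k}\le1,\qquad \eta_k\ln k\to0 .
\end{align}
This covers $2/(k+2)$ and $(k+1)^{-p}$ for $0<p\le1$. It implies that $\sum_k\eta_k=\infty$, that $\eta_{k+1}/\eta_k\to1$, and that $\sum_ke^{-a/\eta_k}<\infty$ for every $a>0$.

Let $\partial(x)=\{d\in W:x^\top d=\norm{x}_*\}$. We call $x$ \emph{regular} if $\partial(x)$ is a single point, denoted $v(x)$. An exact FW atom for the gradient $g$ lies in $-\partial(g)$. Three elementary facts will be used repeatedly.

\begin{lem}\label{lem:basic}
(a) (Continuity) Regular vectors are dense. For every $x$ and $\delta>0$ there is $\delta_0>0$ such that, if $\norm{g-x}_*\le\delta_0$, $d\in W$ and $g^\top d\ge\norm{g}_*-\delta_0$, then $d$ is within distance $\delta$ of $\partial(x)$.

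(b) (Equivalence, \citealp{YB}) An ASJ atom with tolerance $\epsilon_k$ is an ASFW atom with tolerance $\epsilon_k+2\eta_k$.

(c) (Hoeffding's lemma) If $|\Delta|\le B$, then $\E e^{\theta\Delta}\le\exp(\theta\E\Delta+\theta^2B^2/2)$ for all real $\theta$.
\end{lem}
\begin{proof}
The set $\partial(x)$ is the subdifferential of $\norm{\cdot}_*$, and a norm is differentiable almost everywhere. The rest of (a) follows from the compactness of $W$. Part (b) follows from
$0\le\tilde f_k(w+\eta(d-w))-\tilde f_k(w)-\eta\nabla\tilde f_k(w)^\top(d-w)\le2\eta^2$.
Part (c) is standard.
\end{proof}

\subsection{Convergence on Ellipsoids}

Without noise, every nonzero batch gradient $g$ satisfies $g^\top z_k>0$. On certain balls, this forces every FW atom to point downhill for one fixed norm.

\begin{thm}\label{thm:good}
Let $W$ be an ellipsoid, or let $m=2$ and let $W$ be smooth and strictly convex. For every design there is $c>0$ with the following property. If $\norm{w^*}\le c$, then exact ASFW with symmetric tie-breaking, any batch sizes and any starting point satisfies $\E f(w_k)=O(\eta_k^2)$, and $w_k\to w^*$ almost surely.
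\end{thm}
\begin{proof}
In both cases $v$ is defined and continuous away from $0$. We first find a norm $V$, continuously differentiable away from $0$, such that
\begin{align}\label{eq:downhill}
 g^\top z>0\quad\Longrightarrow\quad\nabla V(z)^\top v(g)>0 .
\end{align}
For an ellipsoid take $V=\norm{\cdot}$, which gives $\nabla V(z)^\top v(g)=g^\top z/(\norm{g}_*\norm{z})$.

In the plane take the antinorm $V(z)=\norm{Jz}_*$, where $J$ is rotation by a right angle \citep[see][]{MS}. With $v_0=v(Jz)$ we have $\nabla V(z)^\top v_0=0$ and $\nabla V(z)^\top z>0$. Write $v(g)=az+a'v_0$. We must show that $a>0$. Taking the inner product with $Jz$ gives $|a'|\le1$. Hence $\norm{g}_*=g^\top v(g)\le a\,g^\top z+\norm{g}_*$, so $a\ge0$. If $a=0$, then $v(g)=\pm v_0$ has the two nonparallel normals $g$ and $\pm Jz$, contrary to smoothness.

Let $\mu=\min_{\norm{z}=1}\frac1n\sum_i(x_i^\top z)^2>0$. When the error vector $z$ has norm one, the batch gradient $g$ has $\norm{g}_*\le1$, $0\le g^\top z\le1$ and $\E g^\top z\ge\mu$. So $g^\top z\ge\mu/2$ with probability at least $\mu/2$. On this event $\nabla V(z)^\top v(g)$ is bounded below by a positive constant, by \eqref{eq:downhill} and compactness. It is positive for all other nonzero batch gradients, and zero gradients give atoms of mean zero. By homogeneity there is $\kappa>0$ with $\E[\nabla V(z_k)^\top d_k\mid\F_k]\le-3\kappa$ whenever $z_k\ne0$. Choose $c$ so that $\norm{w^*}\le c$ implies $V(w^*)\le\kappa$.

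Put $\zeta_k=z_k/\eta_k$. By \eqref{eq:steps},
\[
 \zeta_{k+1}=t_k\zeta_k+t_k'(d_k-w^*),\qquad t_k'=\frac{\eta_k}{\eta_{k+1}}\in[1,2],\quad t_k=(1-\eta_k)t_k'\in[0,1].
\]
The increment $V(\zeta_{k+1})-V(t_k\zeta_k)$ is bounded in absolute value by a constant $B$. Since $\nabla V$ is continuous and homogeneous of degree zero, the conditional mean of this increment is at most $-\kappa$ once $V(t_k\zeta_k)$ exceeds a constant $C$. Lemma~\ref{lem:basic}(c) with $\theta=\kappa/B^2$ gives
\[
 \E e^{\theta V(\zeta_{k+1})}\le e^{-\theta\kappa/2}\,\E e^{\theta V(\zeta_k)}+e^{\theta(C+B)} .
\]
These expectations are therefore bounded. It follows that $\E\norm{z_k}^2=O(\eta_k^2)$ and, by the Borel--Cantelli lemma, that $\norm{z_k}=O(\eta_k\ln k)$ almost surely.
\end{proof}

\subsection{An Error Bound for All Balls}

On a general ball, the usual argument under interpolation \citep[cf.][]{XBG} gives the following bound. Its proof, and the proofs of Lemmas~\ref{lem:three}--\ref{lem:heavy}, are in the supplementary material.

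\begin{prop}\label{prop:upper}
For any ball, design and target, ASFW and ASJ with $b_k=b$ and $\epsilon_k\to0$ satisfy $\limsup_k\E f(w_k)\le2m/b$.
\end{prop}

\section{Lower Bounds for Bounded Batches}

\subsection{A Geometric Obstruction}

Take the $\ell_1$ ball in $\R^3$, the target $0$, and the three cyclic shifts of $(1,-\frac23,-\frac23)$ as the design. Near $w=(\frac13,\frac13,\frac13)$ all three residuals are negative, so example $i$ selects the $i$-th coordinate vector. The mean atom is $w$ itself. Each example asks for a step that reduces its own residual, yet together they hold the iterate far from the target.

The next lemma shows that such cancellation is possible on every ball other than an ellipsoid, when $m\ge3$. We use the following theorem \citep{Kakutani,James}.

\begin{quote}
A norm $N$ on $\R^m$, $m\ge3$, comes from an inner product if, for every hyperplane $H$ through $0$, there is $y\ne0$ such that $N(x+ty)\ge N(x)$ for all $x\in H$ and $t\in\R$.
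\end{quote}

\begin{lem}\label{lem:geom}
If $m\ge3$ and $W$ is not an ellipsoid, there are a vector $\bar z$ and a finite set $X$ of regular vectors such that $x^\top\bar z>0$ for all $x\in X$, and $0$ is interior to the convex hull of $v(X)$.
\end{lem}
\begin{proof}
The condition above fails for $\norm{\cdot}_*$ on some hyperplane $H=\bar z^\perp$. So for each $y\ne0$ there are $x\in H$ and $t$ with $\norm{x+ty}_*<\norm{x}_*$. Changing the signs of both if necessary, we have $t>0$. Every $d\in\partial(x)$ satisfies
\[
 \norm{x}_*+t\,y^\top d\le\norm{x+ty}_*<\norm{x}_*,
\]
and thus $y^\top d<0$. By Lemma~\ref{lem:basic}(a), some regular $x'$ near $x$ has $x'^\top\bar z>0$ and $y^\top v(x')<0$. The last inequality is open in $y$, so finitely many such $x'$ serve all unit vectors $y$. Their images under $v$ lie in no closed half-space bounded by a hyperplane through $0$, which proves the claim.
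\end{proof}

\subsection{Stochastic Frank-Wolfe}

Our main result turns this cancellation into failure from every starting point.

\begin{thm}\label{thm:bad}
Let $m\ge3$ and suppose $W$ is not an ellipsoid. There is $c>0$, depending only on $W$, such that for every $b\ge1$ there is a design with
\begin{align}\label{eq:cond}
 \frac cb\norm{w-w^*}^2\le f(w)\le\frac1b\norm{w-w^*}^2
\end{align}
and the following property. For every target $w^*\notin S$ with $\norm{w^*}\le c$, every starting point, every tie-breaking rule and all batch sizes $b_k\le b$, exact ASFW satisfies
\begin{align}
 \liminf_{k\to\infty}\norm{w_k-w^*}\ge c\quad\text{almost surely.}
\end{align}
In particular, $\liminf_k\E f(w_k)\ge c^3/b$.
\end{thm}

By \eqref{eq:cond}, the condition number of $f$ does not grow with $b$. The theorem shows that the order $1/b$ in Proposition~\ref{prop:upper} cannot be improved. With Theorem~\ref{thm:good}, it gives the characterization.

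\begin{cor}
Let $m\ge3$ and $0\notin S$. Consider exact ASFW with symmetric tie-breaking and any fixed batch size. Then $W$ is an ellipsoid if and only if, for every design, $w_k\to w^*$ almost surely for all targets in some neighborhood of $0$.
\end{cor}

The proof of Theorem~\ref{thm:bad} uses four lemmas. The first extracts three directions from Lemma~\ref{lem:geom}.

\begin{lem}\label{lem:three}
There are linearly independent $u_1,u_2,\ell\in\R^m$ and numbers $a_1,a_2\ge0$, $\alpha\in[0,1)$ and $\gamma>0$ with the following properties. The vectors $u_1$, $u_2$ and $u_3=\ell+a_1u_1+a_2u_2$ have dual norm one. The map $\pi z=(u_1^\top z,u_2^\top z,\ell^\top z)$ takes a constant value $h_i$ on $\partial(u_i)$, and
\[
 h_1=(1,\alpha_1,0),\qquad h_2=(\alpha_2,1,0),\qquad h_3=(\alpha_3,\alpha_4,-\gamma),
\]
where $|\alpha_1|,|\alpha_2|\le\alpha$ and $|\alpha_3|,|\alpha_4|\le1$.
\end{lem}

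Write $\pi z=(r,s)$ with $r=(r_1,r_2)$. The examples $u_1$ and $u_2$ drive $r$ towards zero, and their atoms have no $s$-component. Once $r$ is small, the residual of $u_3$ has the sign of $s$. The step that reduces this residual then \emph{increases} $|s|$. It achieves the reduction by changing $r$, and the other two examples undo that change.

We fix the following constants, which depend only on $W$. Let $B$ be the Euclidean diameter of $\pi W$, let $Q\ge(3\gamma+2)/(1-\alpha)$ be an integer, and put
\begin{gather*}
 q=\frac1{2Q+1},\qquad (p_1,p_2,p_3)=(Qq,Qq,q),\qquad \kappa=\frac{q\gamma}8,\\
 K=1+2(a_1+a_2),\qquad\lambda=\frac1{2K},\qquad C_0=\frac{B^2}{2\lambda\kappa}.
\end{gather*}
The next lemma makes a whole batch act like the single example $u_i$, with probability about $p_i$.

\begin{lem}\label{lem:design}
For every $\delta\in(0,1)$ there is $c>0$ such that, for every $b$, some design satisfies \eqref{eq:cond} and has the following properties. Here $z=w-w^*$, the batch size is at most $b$, and $d$ is any exact FW atom for the batch.

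(a) If $\pi z\ne0$, there are disjoint events $E_1,E_2,E_3$ with $\Pr(E_i)\ge(1-\delta)p_i$. On $E_i$ we have $|\pi d+\sigma h_i|\le\delta$ for a sign $\sigma$, which equals $\sgn(u_i^\top z)$ whenever $|u_i^\top z|>\delta|\pi z|$.

(b) If $\pi z=0$ and $z\ne0$, then with probability at least $n^{-b}$, the point $\pi d$ is within $\delta$ of $h_1$ or $-h_1$.
\end{lem}

We run exact ASFW on this design and follow $y_k=\pi z_k$ through the potential
\begin{align}
 \Phi(r,s)=|s|-\rho(r,s),\qquad\rho(r,s)=\big(|r|^2+\lambda^2s^2\big)^{1/2}.
\end{align}
It is positively homogeneous and $2$-Lipschitz, and $\Phi(y)\le|y|$. Let $\Phi_k=\Phi(y_k)$. Call time $k$ \emph{near} if $|y_k|<C_0\eta_k$, and \emph{high} if $\Phi_k>\kappa$. In the next two lemmas, $\delta$ is sufficiently small in terms of $W$ alone, $|\pi w^*|\le\delta$, and $w^*\notin S$.

\begin{lem}\label{lem:drift}
If $k$ is neither near nor high, then $\E[\Phi_{k+1}-\Phi_k\mid\F_k]\ge\kappa\eta_k$.
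\end{lem}

\begin{lem}\label{lem:escape}
There are $p_0>0$ and an integer $T_0$ such that, at every sufficiently large near time $k$, with conditional probability at least $p_0$ we have $\Phi_j\ge(C_0+1)\eta_k$ for some $j\in[k,k+T_0]$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
Let $\theta=\kappa/(4B^2)$, and let $T(k)$ be the first time $j\ge k$ that is near or high. We have $|\Phi_{j+1}-\Phi_j|\le2B\eta_j$ and $\eta_j\le\eta_k$ for $j\ge k$. By Lemmas~\ref{lem:basic}(c) and~\ref{lem:drift}, the process
\[
 \exp\Big(-\frac{\theta}{\eta_k}(\Phi_j-\Phi_k)+\frac{\theta\kappa}{2\eta_k}\sum_{i=k}^{j-1}\eta_i\Big),\qquad j\ge k,
\]
stopped at $T(k)$, is a nonnegative supermartingale. Since $\Phi_j$ is bounded and $\sum_i\eta_i=\infty$, the time $T(k)$ is almost surely finite. The maximal inequality gives, for $a>0$,
\begin{align}\label{eq:fall}
 \Pr\Big(\min_{k\le j\le T(k)}\Phi_j\le\Phi_k-a\Bigm|\F_k\Big)\le e^{-\theta a/\eta_k}.
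\end{align}

We first show that there are infinitely many high times. Let $k$ be a large near time. By Lemma~\ref{lem:escape}, with probability at least $p_0$ we reach a time $j$ with $\Phi_j\ge(C_0+1)\eta_k$. At any later near time the potential is below $C_0\eta_k$, so it has fallen by at least $\eta_j$. By \eqref{eq:fall}, the time $T(j)$ is high with probability at least $1-e^{-\theta}$. Since $T(k)$ is finite for every $k$, it follows that for all large $k$,
\[
 \Pr(\text{some time }j\ge k\text{ is high}\mid\F_k)\ge p_0(1-e^{-\theta}).
\]
L\'evy's zero-one law now gives infinitely many high times almost surely.

Fix $a\in(0,\kappa)$. Let $A_k$ be the event that $k-1$ is high and the potential falls to $\kappa-a$ or below before the next high time. For large $k$, near times $j\ge k$ have potential below $\kappa-a$, so this fall occurs no later than $T(k)$. On $A_k$ we also have $\Phi_k\ge\kappa-2B\eta_{k-1}\ge\kappa-a/2$. Thus $\Pr(A_k)\le e^{-\theta a/(2\eta_k)}$ by \eqref{eq:fall}, and only finitely many $A_k$ occur almost surely. As $a$ is arbitrary,
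\[
 \liminf_k|\pi z_k|\ge\liminf_k\Phi_k\ge\kappa .
\]
The quantities $\pi$, $\kappa$ and $\delta$ depend only on $W$, so a sufficiently small $c$ has all the stated properties. The bound on $\E f(w_k)$ follows from \eqref{eq:cond} and Fatou's lemma.
\end{proof}

\subsection{Stochastic Jones' Algorithm and Momentum}

ASFW with momentum $\beta\in[0,1)$ uses $g_k=\beta g_{k-1}+(1-\beta)\nabla\tilde f_k(w_k)$, initialized at zero, in place of the batch gradient. To express that the steps and tolerances are small, we start the algorithm at a late index $k_0$ of its schedule.

\begin{thm}\label{thm:robust}
Let $m\ge3$ and suppose $W$ is not an ellipsoid. There are $c>0$ and a nonempty open convex cone $\mathcal C$, depending only on $W$, such that for every $b\ge1$ and $\beta\in[0,1)$ there is a design with the following property. Let $\norm{w^*}\le c$, let $w\in W$ satisfy $w-w^*\in\mathcal C$, and let $\epsilon_k\to0$ be a fixed sequence. Run ASFW with momentum $\beta$, or ASJ if $\beta=0$, with batch size $b$ from $w_{k_0}=w$. Then
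\[
 \Pr\Big(\liminf_{k\to\infty}\norm{w_k-w^*}\ge c\Big)\to1\qquad\text{as }k_0\to\infty .
\]
\end{thm}

In particular, the start $w=0$ fails for an open set of targets that come arbitrarily close to $0$. The proof rests on the fact that one example can dominate a moving average.

\begin{lem}\label{lem:heavy}
Fix $b\ge1$, $\beta\in[0,1)$ and $A,c>0$. There are integers $M$ and $L_0$ such that the following holds for all $L\ge L_0$. Let $J_{t,i}$, for $0\le t<L$ and $1\le i\le b$, be independent and uniform on $\{0,\dots,M-1\}$. With probability at least $1-c$, the largest of the weights $\beta^t2^{-J_{t,i}}$ is at least $A$ times the sum of the others. (Here $0^0=1$.)
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Take $\bar z$ and $X$ from Lemma~\ref{lem:geom}. Add regular vectors with $x^\top\bar z>0$ until $X$ spans $\R^m$, and scale all of them to dual norm one. A small negative multiple of $\bar z$ lies in the convex hull of $v(X)$. Approximate it with positive rational weights and repeat the members of $X$ accordingly. We obtain a multiset $X$ for which
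\[
 \mu=-\frac1{|X|}\sum_{x\in X}v(x)\quad\text{satisfies}\quad x^\top\mu>0\ \text{ for all }x\in X .
\]
Choose $\omega,c>0$ so that the cone $\mathcal C=\{z:x^\top z>\omega\norm{z}\text{ for all }x\in X\}$ contains the closed ball of radius $6c$ about $\mu$. Then $\norm{\mu}>6c$. Let $\delta_0$ satisfy Lemma~\ref{lem:basic}(a) with $\delta=c$ for all $x\in X$, and take $M$ from Lemma~\ref{lem:heavy} with $A=4/(\omega\delta_0)$. The design consists of the vectors $2^{-l/2}x$ for $0\le l<M$ and $x\in X$.

Let $\Gamma$ be the convex hull of $w-w^*$ and the closed ball of radius $4c$ about $\mu$. Choose $\nu\in(0,c/4]$ so that the closed $4\nu$-neighborhood $\Gamma'$ of $\Gamma$ lies in $\mathcal C$. The norm is bounded away from zero on $\Gamma'$.

An example $2^{-l/2}x$ drawn at iteration $j-t$ contributes
\[
 \frac{1-\beta}{b}\,\beta^t2^{-l}\,(x^\top z_{j-t})\,x
\]
to $g_j$. Call $\beta^t2^{-l}$ its weight. Among the last $L$ batches, let $\hat x_j\in X$ be the direction of the example of largest weight, with ties resolved by order of drawing. Let $G_j$ be the event of Lemma~\ref{lem:heavy} for these batches, and put $D_j=-v(\hat x_j)$. For early $j$ we define these variables using fictitious batches before $k_0$. Levels $l$ and directions $x$ are independent, so $\E D_j=\mu$.

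Suppose that $j\ge k_0+L$, that $z_{k_0},\dots,z_j\in\Gamma'$, and that $G_j$ holds. The largest weight is at least $2^{-M}$. Hence $g_j$ is a multiple of $\hat x_j+e$, where $e$ collects the other examples and the coefficient is bounded below by a positive constant independent of $j$ and $k_0$. Fix $L\ge L_0$ so large that examples outside the last $L$ batches contribute at most $\delta_0/2$ to $\norm{e}_*$. For large $k_0$, the norms $\norm{z_{j-t}}$ with $t<L$ are within a factor two of each other. The remaining examples then contribute at most $2/(\omega A)=\delta_0/2$. By Lemma~\ref{lem:basic}(a) and (b), for large $k_0$,
\begin{align}\label{eq:close}
 \norm{d_j-D_j}\le c .
\end{align}

Unrolling the updates gives
\[
 z_k=\Pi_k(w-w^*)+\sum_{j=k_0}^{k-1}\lambda_{jk}(d_j-w^*),
\]
where $\Pi_k=\prod_{j=k_0}^{k-1}(1-\eta_j)$ and $\sum_j\lambda_{jk}=1-\Pi_k$. By \eqref{eq:steps} we have $\eta_j(1-\eta_{j+1})\le\eta_{j+1}$, so $0\le\lambda_{jk}\le\eta_{k-1}$ and $\sum_j\lambda_{jk}^2\le\eta_{k-1}$. The pairs $(D_j,G_j)$ are independent along each residue class modulo $L$. Apply Hoeffding's inequality to each class and coordinate, and sum over $k$. With probability tending to one as $k_0\to\infty$, for all $k>k_0$,
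\[
 \Big\|\sum_j\lambda_{jk}(D_j-\mu)\Big\|\le\nu,\qquad
 \sum_j\lambda_{jk}\mathbf 1[G_j\text{ fails}]\le c(1-\Pi_k)+\nu .
\]
Work on this event, with $2L\eta_{k_0}\le\nu$. If $z_j\in\Gamma'$ for all $j<k$, then \eqref{eq:close} gives
\[
 \sum_j\lambda_{jk}\norm{d_j-D_j}\le3c(1-\Pi_k)+3\nu .
\]
So $z_k$ is within $4\nu$ of $\Pi_k(w-w^*)+(1-\Pi_k)\mu_k$ for some $\mu_k$ with $\norm{\mu_k-\mu}\le4c$. In particular $z_k\in\Gamma'$, and by induction this description holds for all $k$. Since $\Pi_k\to0$, we get $\limsup_k\norm{z_k-\mu}\le5c$, and hence $\liminf_k\norm{z_k}\ge c$.
\end{proof}

\section{Conclusion}

In dimension at least three, removing the label noise and enlarging the ball makes exact stochastic FW with bounded batches converge on all designs only when the ball is an ellipsoid. On every other ball the worst-case limiting error is of order $1/b$, however close the target is to the center.

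Several questions remain. Our constant $c$ comes from compactness, and it would be useful to bound it in terms of the distance from $W$ to the ellipsoids. Our designs depend on $b$ and contain examples of very different lengths, so the batch size needed for normalized data is still to be determined. We have also not treated step sizes chosen from the batch, or the convergence of ASJ and momentum on ellipsoids.

{\footnotesize
\begin{thebibliography}{99}
\bibitem[Dasgupta and Johnson(1986)]{DJ} S.~Dasgupta and C.~R. Johnson, Jr. Some comments on the behavior of sign-sign adaptive identifiers. \emph{Systems \& Control Letters}, 7, 1986.
\bibitem[Frank and Wolfe(1956)]{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.
\bibitem[Hajek(1982)]{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14, 1982.
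\bibitem[Hazan and Luo(2016)]{HL} E.~Hazan and H.~Luo. Variance-reduced and projection-free stochastic optimization. In \emph{ICML}, 2016.
\bibitem[Islamov et~al.(2026)]{Islamov} R.~Islamov, R.~Machacek, A.~Lucchi, A.~Silveti-Falls, E.~Gorbunov, and V.~Cevher. On the role of batch size in stochastic conditional gradient methods. arXiv:2603.21191, 2026.
\bibitem[James(1947)]{James} R.~C. James. Inner products in normed linear spaces. \emph{Bulletin of the AMS}, 53, 1947.
\bibitem[John(1948)]{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.
\bibitem[Jones(1992)]{Jones} L.~K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics}, 20, 1992.
\bibitem[Kakutani(1939)]{Kakutani} S.~Kakutani. Some characterizations of Euclidean space. \emph{Japanese Journal of Mathematics}, 16, 1939.
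\bibitem[Karimireddy et~al.(2019)]{Karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019.
\bibitem[Ma et~al.(2018)]{MBB} S.~Ma, R.~Bassily, and M.~Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. In \emph{ICML}, 2018.
\bibitem[Martini and Swanepoel(2006)]{MS} H.~Martini and K.~J. Swanepoel. Antinorms and Radon curves. \emph{Aequationes Mathematicae}, 72, 2006.
\bibitem[Mokhtari et~al.(2020)]{MHK} A.~Mokhtari, H.~Hassani, and A.~Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. \emph{JMLR}, 21, 2020.
\bibitem[Pemantle(1990)]{Pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18, 1990.
\bibitem[Pethick et~al.(2025)]{Pethick} T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
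\bibitem[Reddi et~al.(2018)]{RKK} S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.
\bibitem[Sethares et~al.(1988)]{Sethares} W.~A. Sethares, I.~M.~Y. Mareels, B.~D.~O. Anderson, C.~R. Johnson, Jr., and R.~R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. \emph{IEEE Transactions on Circuits and Systems}, 35, 1988.
\bibitem[Xiao et~al.(2022)]{XBG} T.~Xiao, K.~Balasubramanian, and S.~Ghadimi. Improved complexities for stochastic conditional gradient methods under interpolation-like conditions. \emph{Operations Research Letters}, 50, 2022.
\bibitem[Ye and Bartlett(2017)]{YB} N.~Ye and P.~Bartlett. Approximate and stochastic greedy optimization. arXiv:1705.09396, 2017.
\end{thebibliography}
}

\section*{Supplementary Material}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $g=\nabla f(w_k)$ and $\tilde g=\nabla\tilde f_k(w_k)$. By the theorem of \citet{John}, some inner product norm lies between $\norm{\cdot}_*$ and $\sqrt m\,\norm{\cdot}_*$. Computing the variance in that norm gives
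\[
 \E[\norm{g-\tilde g}_*\mid\F_k]\le\sqrt{2mf(w_k)/b}.
\]
Since $g^\top(w^*-w_k)=-2f(w_k)$, Lemma~\ref{lem:basic}(b) gives, for both algorithms,
\[
 g^\top(d_k-w_k)\le-2f(w_k)+2\norm{g-\tilde g}_*+\epsilon_k+2\eta_k .
\]
We also have $f(w_{k+1})\le f(w_k)+\eta_kg^\top(d_k-w_k)+2\eta_k^2$ and $2\sqrt{2mf/b}\le f+2m/b$. Therefore
\[
 \E f(w_{k+1})\le(1-\eta_k)\E f(w_k)+\eta_k\big(2m/b+\epsilon_k+4\eta_k\big).
\]
The claim follows because $\sum_k\eta_k=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
The parallelogram law fails for $\norm{\cdot}_*$, so it fails on some three-dimensional subspace $Y$. Let $P$ be the orthogonal projection onto $Y$. The ball $PW$ has $\norm{\cdot}_*$ restricted to $Y$ as its dual norm, so it is not an ellipsoid. For $x\in Y$, the maximizers of $x^\top d$ over $PW$ form the set $P\partial(x)$. If $u_1,u_2,\ell\in Y$, then $\pi=\pi P$. It therefore suffices to treat $m=3$.

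Take $\bar z$ and $X$ from Lemma~\ref{lem:geom}, with $X$ scaled to dual norm one. Consider the unit disc of $\norm{\cdot}_*$ in the plane $\bar z^\perp$. Its inscribed ellipse of largest area is centered at $0$ and touches the boundary at two linearly independent points $t_1,t_2$ \citep{John}. For $d\in\partial(t_1)$, the functional $x\mapsto x^\top d$ attains its maximum $1$ over the ellipse at $t_1$. It takes the values $\pm1$ on the ellipse only at $\pm t_1$, so $|t_2^\top d|<1$. The same holds with the indices exchanged.

By Lemma~\ref{lem:basic}(a), regular vectors $u_1,u_2$ of dual norm one that are close enough to $t_1,t_2$ satisfy
\[
 \alpha:=\max\{|u_1^\top v(u_2)|,\ |u_2^\top v(u_1)|\}<1 .
\]
We choose them so close that some $z'$ orthogonal to both, and near $\bar z$, still has $x^\top z'>0$ for all $x\in X$.

The matrix $(u_i^\top v(u_j))_{i,j\le2}$ is invertible, so $v(u_1),v(u_2),z'$ is a basis. Define $\ell$ by $\ell^\top v(u_1)=\ell^\top v(u_2)=0$ and $\ell^\top z'=1$. Then $u_1,u_2,\ell$ is also a basis. Since $0$ is interior to the convex hull of $v(X)$, some $u_3\in X$ has $\ell^\top v(u_3)<0$. The coefficient of $\ell$ in $u_3$ is $u_3^\top z'>0$. Rescale $\ell$ to make this coefficient one, and change the signs of $u_1$ and $u_2$ if necessary to make $a_1,a_2\ge0$. Finally, $|u_i^\top v(u_3)|\le1$ because $\norm{u_i}_*=1$.
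\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $Y$ be the span of $u_1,u_2,\ell$. There is $C$ such that $|x^\top z|\le C\norm{x}_*|\pi z|$ for all $x\in Y$ and all $z$. By Lemma~\ref{lem:basic}(a), choose $\delta_0\le\delta/C$ so that $\norm{g-u_i}_*\le2\delta_0$ implies $|\pi d-h_i|\le\delta$ for all $d\in\partial(g)$.

Fix an integer $N\ge\max\{m,6/\delta\}$. For each $i$, choose a cluster of $N$ vectors in $Y$, of dual norm at most one and within $\delta_0$ of $u_i$, any three of which are linearly independent. By compactness there is $\omega>0$ such that, for every $z$, all but at most two members $x$ of each cluster satisfy
\begin{align}\label{eq:margin}
 |x^\top z|\ge\omega|\pi z| .
\end{align}
The \emph{base list} consists of $Q$ copies of each of the first two clusters and one copy of the third. Its length is $N_0=(2Q+1)N$. Also choose $m$ \emph{extra} vectors that form a basis of $\R^m$, have dual norm at most one, and lie within $\delta_0$ of $u_1$. None of these choices depends on $b$.

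Put $M=\lceil3b/\delta\rceil$, and choose $\tau\in(0,\frac12]$ with $b\tau^2C/\omega\le\delta_0$. The design consists of the extra vectors, together with $\tau^lx$ for every level $0\le l<M$ and every $x$ in the base list. Its size is $n=MN_0+m=O(b)$, so the extra vectors give the lower bound in \eqref{eq:cond}. The upper bound follows from $(4N_0/3+m)/(2n)\le1/b$.

(a) Let $E_i$ be the event that the batch has no extra vector, that exactly one of its members $\tau^lx$ has the smallest level, and that $x$ belongs to cluster $i$ and satisfies \eqref{eq:margin}. A batch of size $b'\le b$ avoids the extra vectors with probability at least $1-b/M$. Given this, the smallest level occurs only once with probability
\[
 \frac{b'}M\sum_{j=0}^{M-1}\Big(\frac jM\Big)^{b'-1}\ge\Big(1-\frac1M\Big)^{b'}\ge1-\frac bM,
\]
and $x$ is then uniform on the base list. Thus $\Pr(E_i)\ge(1-\delta/3)^3p_i\ge(1-\delta)p_i$.

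On $E_i$ the batch gradient is a positive multiple of $\sigma(x+e)$, where $\sigma=\sgn(x^\top z)$ and $\norm{e}_*\le b\tau^2C/\omega\le\delta_0$. Hence $-\sigma d\in\partial(x+e)$, which gives $|\pi d+\sigma h_i|\le\delta$. The claim about $\sigma$ follows from $|(x-u_i)^\top z|\le\delta|\pi z|$.

(b) Some extra vector has a nonzero residual. With probability at least $n^{-b}$, the batch consists only of that vector.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $y=y_k=(r,s)$, $\rho=\rho(y)$ and $t=|r|/\rho$. Note that $\rho\ge\lambda|y|>0$. With the convention $\sgn0=1$, put
\[
 \xi=\big(-r/\rho,\ \chi\sgn s\big),\qquad\chi=1-\lambda^2|s|/\rho\in[\tfrac12,1].
\]
Then $|\xi|\le2$ and $\xi^\top y=\Phi_k$. The absolute value is convex, and the inner product norm $\rho$ satisfies $\rho(y+h)\le\rho+\nabla\rho(y)^\top h+|h|^2/(2\rho)$. The increment $y_{k+1}-y=\eta_k(\pi(d_k-w^*)-y)$ has length at most $B\eta_k$, and $|y|\ge C_0\eta_k$. Therefore
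\begin{align}\label{eq:onestep}
 \frac{\Phi_{k+1}-\Phi_k}{\eta_k}\ge\xi^\top\pi(d_k-w^*)-\Phi_k-\frac{\eta_kB^2}{2\lambda|y|}\ge\xi^\top\pi(d_k-w^*)-2\kappa .
\end{align}

We bound $-\sigma\xi^\top h_i$ on each event $E_i$ of Lemma~\ref{lem:design}. For $i=1,2$ we have $\sigma r_i\ge|r_i|-2\delta|y|$. So on $E_1$ and $E_2$, respectively,
\[
 -\sigma\xi^\top h_1\ge\frac{|r_1|-\alpha|r_2|}{\rho}-\frac{2\delta}\lambda,\qquad
 -\sigma\xi^\top h_2\ge\frac{|r_2|-\alpha|r_1|}{\rho}-\frac{2\delta}\lambda .
\]
The two lower bounds add up to at least $(1-\alpha)t-4\delta/\lambda$.

On $E_3$ we have $-\sigma\xi^\top h_3\ge-2t+\gamma\chi\sigma\sgn s$. If $|s|\ge K|r|$, then $u_3^\top z_k=s+a_1r_1+a_2r_2$ has the sign of $s$ and absolute value at least $|s|/2\ge|y|/4$. For $\delta<1/4$ this gives $\sigma=\sgn s$. If $|s|<K|r|$, then $t\ge1/2$. In both cases
\[
 -\sigma\xi^\top h_3\ge\gamma/2-(3\gamma+2)t .
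\]

Each $\Pr(E_i)$ is within $\delta$ of $p_i$, and the remaining event has probability at most $\delta$. With an implied constant depending only on $W$, we obtain
\[
 \E[\xi^\top\pi(d_k-w^*)\mid\F_k]\ge q\Big(Q(1-\alpha)t+\frac\gamma2-(3\gamma+2)t\Big)-O(\delta)\ge4\kappa-O(\delta).
\]
This is at least $3\kappa$ for small $\delta$, and \eqref{eq:onestep} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
We exhibit a bounded sequence of favorable batches. If $z_j=0$, then $z_{j+1}\ne0$ because $w^*\notin S$. If $z_j\ne0$ and $y_j=0$, then Lemma~\ref{lem:design}(b) gives $y_{j+1}\ne0$ with probability at least $n^{-b}$, provided $\delta<1/2$. Rescale by writing $\zeta=y_j/\eta_k=(r,s)$. After at most two steps we may thus assume $0<|\zeta|\le C_1:=C_0+2B$.

Each step changes $\zeta$ by at most $B$. While $\zeta\ne0$, each event $E_i$ has conditional probability at least $q/2$. We call it \emph{move $i$}. Over any fixed number of steps, $\eta_j/\eta_k\to1$ and $y_j\to0$ uniformly as $k\to\infty$. So for large $k$, move $i$ adds $-\sigma h_i$ to $\zeta$, up to an error of length at most $3\delta$.

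We fix the number of moves before choosing $\delta$. Let
\[
 \nu=\min\Big\{1,\frac{\gamma}{3(3+a_1+a_2)}\Big\},\qquad R=\Big\lceil\frac{2C_0+6}\gamma\Big\rceil .
\]
Define $t_0=1$ and $t_{i+1}=t_i+1+\lceil4(1+C_1+Bt_i)/(1-\alpha)\rceil$, and put $T=t_{R+1}$. These numbers depend only on $W$. We require
\[
 12\delta\le1-\alpha,\qquad3\delta T\le\nu,\qquad\delta(C_1+BT)\le\nu .
\]
During $T$ moves the errors then total at most $\nu$. Moreover, $\sigma$ is the sign of the relevant residual, namely $r_1$, $r_2$ or $s+a_1r_1+a_2r_2$, whenever that residual exceeds $\nu$ in absolute value.

If $|s|<\gamma/3$, make move 3 once. In either case we now have $|s|\ge\gamma/3$. The description of the moves is symmetric under $\zeta\mapsto-\zeta$, so we may assume $s\ge\gamma/3$. Next perform the following round $R$ times.
\begin{enumerate}
\item While $r_i<-\nu$ for some $i\in\{1,2\}$, make move $i$. Up to the error, this adds $1$ to $r_i$ and at least $-\alpha$ to the other coordinate of $r$. Hence $(1-r_1)_++(1-r_2)_+$ falls by at least $(1-\alpha)/2$. The loop ends within $4(1+|\zeta|)/(1-\alpha)$ moves, where $\zeta$ is the state at its start.
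\item Make move 3. Before this move we have $s\ge\gamma/3-\nu$ and $r_1,r_2\ge-\nu$, so $s+a_1r_1+a_2r_2\ge2\nu$. Thus $\sigma=1$, and $s$ increases by $\gamma$ up to the error.
\end{enumerate}
Finally, while $|r_i|>1$ for some $i\in\{1,2\}$, make move $i$. Each such move lowers $|r_1|+|r_2|$ by at least $(1-\alpha)/2$, so this loop obeys the same bound on its length.

Moves 1 and 2 change $s$ only through their errors. So $s\ge\gamma/3-\nu>0$ throughout, and every requested move is available. By the definition of the $t_i$, at most $T$ moves are used. At the end $s\ge R\gamma$ and $|r|\le2$, so
\[
 \Phi(\zeta)\ge(1-\lambda)s-|r|\ge R\gamma/2-2\ge C_0+1 .
\]
The lemma holds with $T_0=T+2$ and $p_0=n^{-b}(q/2)^T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Let $M\to\infty$. If $\beta=0$, only $b$ weights are nonzero. The probability that two of them are within a factor $M$ of each other is $O(\ln M/M)$, and the claim follows.

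Suppose $\beta>0$. Put $T=\lceil M^{3/5}\rceil$ and $L_0=aT$, where the integer $a$ satisfies $\max\{\beta,\frac12\}^a<\beta/2$. With probability at least $1-(1-T/M)^T\to1$, some $t<T$ has $J_{t,1}<T$. The largest weight is then at least $(\beta/2)^T$.

Call $(t,i)$ a candidate if $t<L_0$ and $J_{t,i}<L_0$. Uniformly in $L$, the other weights sum to at most
\[
 \frac{b\,(\beta^{L_0}+2^{-L_0})}{1-\beta}=o\big((\beta/2)^T\big).
\]
The probability that two candidates have weights within a factor $M$ of each other is at most
\[
 (bL_0)^2\cdot\frac{L_0}M\cdot\frac{2\log_2M+1}M=O\big(M^{-1/5}\ln M\big).
\]
When there is no such pair, the candidates other than the largest contribute at most $bL_0/M=o(1)$ times the largest weight. Taking $M$ sufficiently large proves the lemma.
\end{proof}

\end{document}
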